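# A near-optimal algorithm for computing all extreme-supported non-dominated points of the bi-objective minimum weight basis problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bachtler, Fritz, and Ruzika compute the extreme-supported non-dominated points of the bi-objective minimum weight basis problem in $O(m^2(\log m+T_{\mathrm{indep}}))$ time, where the matroid has $m$ elements and an independence test takes time $T_{\mathrm{indep}}$. We give a deterministic algorithm with running time $O(mr^{1/3}\log^2 m\cdot T_{\mathrm{indep}})$ for matroids of rank $r$. In the worst case, both the number of tests and the remaining work are optimal up to the factor $\log^2 m$. The algorithm is faster when the optimal basis changes rarely, and it returns its solutions along a path of adjacent supported efficient bases.

The algorithm splits the weight set recursively and, on each interval, removes the elements that two dominance rules decide. We show that the remaining elements correspond to basis exchanges in an auxiliary arrangement of pseudolines, which limits their number. For spanning trees in a graph with $n$ vertices, we obtain a running time of $O(mn^{1/3}\log^2 n)$.

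## 1 Introduction

A problem with two conflicting objectives can have exponentially many non-dominated points, so one often asks for a meaningful subset of them. A standard choice is the set $Y_{ESN}$ of extreme-supported non-dominated points, which contains an optimal point for every weighted sum of the objectives. Following [BFR26], we call an algorithm that computes a solution for each of these points *extremely-supportive*. We study such algorithms when the feasible solutions are the bases of a matroid with $m$ elements and rank $r$. This task is also known as parametric matroid optimisation.

The size of the output is well understood. Dey [Dey98] proved that $|Y_{ESN}|\in O(mr^{1/3})$, and Eppstein [Epp98] constructed matroids that attain this bound.

The known running times are considerably larger. Dichotomic search [ES76, AN79] runs the Greedy algorithm $\Theta(|Y_{ESN}|)$ times, which amounts to $\Theta(m^2r^{1/3})$ independence tests in the worst case. Bachtler, Fritz, and Ruzika give two alternatives. The first walks along adjacent supported efficient bases and takes $O(m^3r\cdot T_{\mathrm{indep}})$ time [BFR26, Corollary 4.5]. The second visits every weight at which two elements have equal cost and takes $O(m^2(\log m+T_{\mathrm{indep}}))$ time [BFR26, Theorem 5.10].

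More is known for special matroids. For spanning trees in a graph with $n$ vertices, Fernández-Baca, Slutzki, and Eppstein [FSE96] need $O(mn\log n)$ time, and Agarwal et al. [AEGH98] need $O(n^{2/3}\log^{4/3}n)$ time per change of the tree. For uniform matroids, algorithms for levels in line arrangements give $O(m\log m+mr^{1/3})$, see [CXZ26]. Cong, Xu, and Zhou [CXZ26] point out that no comparable algorithm is available for general matroids. We provide one.

Our starting point is a preprocessing step. Consider an interval of weights. An element can be deleted if it is spanned by the elements that are cheaper throughout the interval. It can be contracted if it is not spanned by the elements that are cheaper somewhere in the interval. Dominance rules of this kind are known for spanning trees, see Sourd and Spanjaard [SoS08]. We apply them, split the interval, and recurse, similar to the way Eppstein [Epp94] handles offline sequences of weight changes.

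These rules can leave elements undecided that are never part of an optimal basis, so it is not clear that they save anything. Our main observation is that each undecided element does enter the optimal basis if the crossings in the interval are carried out in one of two artificial orders. The same two orders work for all elements. They need not come from linear cost functions, but they do come from pseudolines, and Dey's argument extends to those [TT03].

**Contributions and outline.** Section 2 collects notation and the results we cite. In Section 3, we describe the algorithm and prove its correctness. In Section 4, we show that any family of disjoint intervals has $O(mr^{1/3})$ undecided elements in total, and we complement this by an output-sensitive bound. Section 5 contains the implementation and our main result, Theorem 5.2, which gives the running time $O(mr^{1/3}\log^2 m\cdot T_{\mathrm{indep}})$. This improves on both matroid algorithms of [BFR26] for every rank. We also treat spanning trees there. In Section 6, we show that $\Omega(mr^{1/3})$ independence tests are necessary for $r\le m/2$.

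## 2 Preliminaries

We first state the problem, then collect what we need about the Greedy algorithm, and finally recall three results from geometry. For matroid terminology we refer to [Oxl11].

### 2.1 The bi-objective minimum weight basis problem

Let $M=(E,\mathcal I)$ be a matroid with $m$ elements, rank $r$, and closure operator $\operatorname{cl}$. We assume $0<r<m$ and set $\rho:=\min\{r,m-r\}$. We are given costs $c\colon E\to\mathbb R^2$, and the image of a basis $B$ is $c(B):=\sum_{e\in B}c(e)$. For a weight $\lambda$, let $w_\lambda:=(\lambda,1-\lambda)^{\mathsf T}$ and $c_\lambda(e):=w_\lambda^{\mathsf T}c(e)$.

A basis is *supported efficient* if it minimises $c_\lambda$ for some $\lambda\in(0,1)$. The set $Y_{ESN}$ consists of the images of the bases that minimise $c_\lambda$ for more than one $\lambda\in[0,1]$, see [BFR26, Lemma 2.2]. Two bases are *adjacent* if one arises from the other by an *exchange* $B\mapsto B-e+f$. We then say that $e$ *leaves* and $f$ *enters*. A sequence of bases is represented by its first basis and a list of exchanges, from which each image is obtained in constant time per exchange.

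We do not assume that the costs are in general position. Two elements *cross at* $\lambda$ if $c(e)\ne c(f)$ and $c_\lambda(e)=c_\lambda(f)$. Each pair crosses at most once. Fix a numbering of $E$, and let $\pi_\lambda^-$ and $\pi_\lambda^+$ be the orderings of $E$ by $c_{\lambda-\varepsilon}$ and $c_{\lambda+\varepsilon}$ for sufficiently small $\varepsilon>0$, with ties broken by the numbering. These are the lexicographic orderings by $(c_\lambda,c_2-c_1,\text{number})$ and $(c_\lambda,c_1-c_2,\text{number})$.

A pair of elements is *inverted* by two orderings if they disagree on it. For $a<b$, the pairs inverted by $\pi_a^+$ and $\pi_b^-$ are those that cross in $(a,b)$. The pairs inverted by $\pi_\lambda^-$ and $\pi_\lambda^+$ are those that cross at $\lambda$.

### 2.2 Matroids and the Greedy algorithm

For an ordering $\pi$, we write $e\prec_\pi f$ if $e$ precedes $f$, and $P_\pi(e)$ for the set of elements preceding $e$. We use the same name for the restriction of $\pi$ to a subset of $E$. The basis $B(\pi)=B_M(\pi)$ found by the Greedy algorithm satisfies

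$$e\in B(\pi)\iff e\notin\operatorname{cl}(P_\pi(e)).\tag{1}$$

**2.1 Observation.** Let $\pi$ be an ordering of $E$.

(a) If $\pi'$ arises from $\pi$ by moving one element $f$ towards the front, then $B(\pi')=B(\pi)$ or $B(\pi')=B(\pi)-e+f$ for an element $e$ that $f$ passed.

(b) If $C\subseteq B(\pi)$ and $D\cap B(\pi)=\varnothing$, then $B_M(\pi)=C\cup B_{M/C\setminus D}(\pi)$.

(c) The set $E\setminus B(\pi)$ is the Greedy basis of the dual matroid for the reverse of $\pi$.

*Proof.* In (a), it follows from (1) that only $f$ can enter and only passed elements can leave. Both bases have the same size. Parts (b) and (c) hold because $B(\pi)$ is the unique basis minimising the sum of the positions of its elements in $\pi$. □

We call $\lambda\in(0,1)$ a *breakpoint* if $B(\pi_\lambda^-)\ne B(\pi_\lambda^+)$, and we measure the total change of the optimal basis by

$$k:=\sum_{\lambda\in(0,1)}|B(\pi_\lambda^+)\setminus B(\pi_\lambda^-)|.$$

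If no two pairs cross at the same weight, then $k=|Y_{ESN}|-1$.

Arithmetic operations and comparisons take unit time. Our algorithm accesses the matroid only through one independent set $I$, kept as a stack. A *Greedy operation* tests whether $I+e$ is independent, adds such an element $e$ to $I$, or removes the element added last. Each takes $O(T_{\mathrm{indep}})$ time. This is a restricted form of the dynamic oracles of [BMNT23].

To work in a minor $M/C\setminus D$ with $C$ independent, we put $C$ on the stack and ignore $D$. Running the Greedy algorithm on such a minor with $s$ sorted elements, and undoing the run, then takes $O(s)$ Greedy operations.

### 2.3 Results from discrete and computational geometry

A *simple arrangement of pseudolines* is a finite family of graphs of continuous functions $\mathbb R\to\mathbb R$ such that any two meet exactly once, cross there, and no three have a common point. Two crossing points form a *diamond* if they involve four distinct pseudolines and each lies vertically between the two pseudolines through the other.

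**2.2 Lemma** ([TT03], see also [ShS03]). *In a simple arrangement of $n$ pseudolines, a set of crossing points that contains no diamond has at most $3n$ elements.*

**2.3 Lemma** (Crossing lemma, [ACNS82]). *A simple graph with at most $n$ vertices that is drawn in the plane with $X$ crossings has $O(n+n^{2/3}X^{1/3})$ edges.*

**2.4 Lemma** (Slope selection, [CSSS89]). *Given $n$ non-vertical lines and an integer $j$, the $j$th smallest abscissa of a crossing of two of them, counted with multiplicity, can be found deterministically in $O(n\log n)$ time.*

Degenerate inputs to Lemma 2.4 are handled by symbolic perturbation [EM90]. If the intercepts are perturbed much more than the slopes, then parallel and identical lines meet infinitely far away, and all other crossings move infinitesimally. The resulting shift of $j$ is found by counting inversions.

## 3 A recursive extremely-supportive algorithm

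In the first subsection, we determine which elements can be removed when all we know about an ordering is that it lies between two given ones. In the second, we apply this reduction recursively.

### 3.1 Reducing the matroid

**3.1 Definition.** For two orderings $\pi,\pi'$ of $E$, let

$$
\begin{aligned}
C_M(\pi,\pi')&:=\{e: e\notin\operatorname{cl}(P_\pi(e)\cup P_{\pi'}(e))\},\\
D_M(\pi,\pi')&:=\{e: e\in\operatorname{cl}(P_\pi(e)\cap P_{\pi'}(e))\}.
\end{aligned}
$$

The remaining elements are *undecided* and form the set $U_M(\pi,\pi')$. For $0\le a<b\le1$, we write $C_M(a,b)$, $D_M(a,b)$, and $U_M(a,b)$ for the sets belonging to $(\pi_a^+,\pi_b^-)$. We drop the index and the arguments when they are clear.

An ordering $\sigma$ lies *between* $\pi$ and $\pi'$ if it agrees with them on every pair they do not invert. In this case,
$$P_\pi(e)\cap P_{\pi'}(e)\subseteq P_\sigma(e)\subseteq P_\pi(e)\cup P_{\pi'}(e)$$
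for all $e$, so (1) gives

$$C\subseteq B(\sigma)\subseteq E\setminus D.\tag{2}$$

The same inclusions show that $C$ and $D$ can only grow when $\pi$ and $\pi'$ are replaced by two orderings between them.

**3.2 Example.** Let $M$ consist of four parallel elements with costs $(0,4)$, $(3,3)$, $(4,0)$, and $(5,5)$. On the interval $(0,1)$, the last element lies in $D$ and the other three are undecided. The element of cost $(3,3)$ is not optimal for any weight.

Thus, a bound on the number of breakpoints does not directly bound the number of undecided elements. We need two artificial ways of moving between $\pi$ and $\pi'$, which mimic insertion sort and selection sort.

**3.3 Definition.** Let $\pi=(e_1,\dots,e_m)$ and $0\le i\le m$.

- The ordering $\sigma_i$ lists $e_1,\dots,e_i$ according to $\pi'$, followed by the other elements according to $\pi$.
- The ordering $\tau_i$ lists $e_1,\dots,e_i$ according to $\pi$, followed by the other elements according to $\pi'$.

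We call $\pi=\sigma_0,\dots,\sigma_m=\pi'$ the *insertion sequence* and $\pi'=\tau_0,\dots,\tau_m=\pi$ the *selection sequence* of $(\pi,\pi')$.

All these orderings lie between $\pi$ and $\pi'$. In either sequence, each inverted pair changes its order exactly once, and step $i$ moves only $e_i$, towards the front. By Observation 2.1(a), step $i$ either leaves the Greedy basis unchanged or performs one exchange in which $e_i$ enters. We call these the *exchanges of the sequence*. Moreover,

$$P_{\sigma_i}(e_i)=P_\pi(e_i)\cap P_{\pi'}(e_i),\qquad P_{\tau_{i-1}}(e_i)=P_\pi(e_i)\cup P_{\pi'}(e_i),\tag{3}$$

and

$$P_{\sigma_{i-1}}(e_i)=P_{\tau_i}(e_i)=P_\pi(e_i).\tag{4}$$

The following lemma is the basis of our analysis.

**3.4 Lemma.** Let $\pi,\pi'$ be orderings of $E$.

(a) Every undecided element enters in an exchange of the insertion sequence or of the selection sequence. Conversely, the two elements of any such exchange are undecided and inverted.

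(b) The set $U$ can be partitioned into at most $2|B(\pi)\setminus B(\pi')|$ sets of pairwise inverted elements.

*Proof.* (a) Let $e_i\in U$. By (1) and (3), we have $e_i\in B(\sigma_i)$ and $e_i\notin B(\tau_{i-1})$. If $e_i\notin B(\pi)$, then $e_i\notin B(\sigma_{i-1})$ by (4), so $e_i$ enters in the insertion sequence. If $e_i\in B(\pi)$, then $e_i\in B(\tau_i)$ by (4), so it enters in the selection sequence. The converse follows from (2) and Observation 2.1(a).

(b) Consider the insertion sequence. The element $e_i$ can enter only in step $i$, and it can be passed only after step $i$. Hence, it enters at most once and leaves at most once.

For each exchange, draw an arc from the leaving element $e$ to the entering element $f$. Then $e\prec_\pi f$ and $f\prec_{\pi'}e$. So the arcs form vertex-disjoint directed paths, and the elements of each path are pairwise inverted. The first element of a path leaves and never enters, so it lies in $B(\pi)\setminus B(\pi')$. There are therefore at most $|B(\pi)\setminus B(\pi')|$ paths.

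In the selection sequence, $e_i$ can enter only in step $i$ and can be passed only before step $i$. Again, it enters and leaves at most once, and the same argument applies with $\pi$ and $\pi'$ swapped. By (a), the paths of the two sequences together cover exactly $U$. Removing repetitions gives the partition. □

In the recursion, we compute $C$ and $D$ in a matroid that has already been reduced. This does not change the result.

**3.5 Lemma.** Let $C_0\subseteq C_M(\pi,\pi')$, $D_0\subseteq D_M(\pi,\pi')$, and $N:=M/C_0\setminus D_0$. Then $C_N=C_M\setminus C_0$, $D_N=D_M\setminus D_0$, and $U_N=U_M$.

*Proof.* Let $e_i$ be an element of $N$. By (2) and Observation 2.1(b), $B_M(\sigma_i)=C_0\cup B_N(\sigma_i)$. The identities (3) remain true when all orderings are restricted to the elements of $N$. Thus,

$$e_i\in D_N\iff e_i\notin B_N(\sigma_i)\iff e_i\notin B_M(\sigma_i)\iff e_i\in D_M.$$

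Using $\tau_{i-1}$ in place of $\sigma_i$ gives the claim for $C$. □

### 3.2 The algorithm and its correctness

**Algorithm 3.1.** Report and mark $B^0:=B_M(\pi_0^+)$. Then call Solve$(M,0,1)$, where Solve$(N,a,b)$ is the following procedure.

1. Compute $N':=N/C_N(a,b)\setminus D_N(a,b)$. If $N'$ has no elements, return.
2. Consider the $q$ pairs of elements of $N'$ that cross in $(a,b)$. Let $\mu$ be the $\lceil q/2\rceil$th smallest of their crossing weights.
3. Call Solve$(N',a,\mu)$.
4. Report the exchanges of the insertion sequence of $(\pi_\mu^-,\pi_\mu^+)$ in $N'$. If there is at least one, report $\mu$ and mark the basis reached after the last exchange.
5. Call Solve$(N',\mu,b)$.

By Lemma 3.4(a), $q\ge1$ in Step 2. In either recursive call, at most $q/2$ pairs cross in the open interval. Hence, the recursion has depth $O(\log m)$.

**3.6 Theorem.** In every call, $N'$ has the ground set $U_M(a,b)$. Algorithm 3.1 reports a sequence of supported efficient bases in which consecutive bases are adjacent. The images of the marked bases are the points of $Y_{ESN}$, each occurring once.

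*Proof.* We have $N'=M/C_M(a,b)\setminus D_M(a,b)$ in every call. This is clear for the first call. It carries over to the others by Lemma 3.5, because $C_M$ and $D_M$ can only grow when the interval shrinks.

By (2) and Observation 2.1(b), it follows that
$$B_M(\pi_\lambda^\pm)=C_M(a,b)\cup B_{N'}(\pi_\lambda^\pm)\qquad\text{for all }\lambda\in(a,b).$$
In particular, $(a,b)$ contains no breakpoint if the call returns in Step 1. So every breakpoint occurs as some $\mu$, and Step 4 treats these values in increasing order.

The exchanges of Step 4 lead from $B_M(\pi_\mu^-)$ to $B_M(\pi_\mu^+)$. Each replaces an element $e$ by an element $f$ that has the same cost at $\mu$ and is cheaper after $\mu$. Thus, all intermediate bases are optimal for $\mu\in(0,1)$, and the first objective strictly decreases in every exchange. Consequently, Step 4 reports an exchange exactly if $\mu$ is a breakpoint.

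The breakpoints divide $[0,1]$ into intervals of positive length. For each of them we mark one basis that is optimal on the whole interval, and the marked bases have distinct images. These images lie in $Y_{ESN}$.

Conversely, a basis that is optimal for two weights is optimal for all weights between them. Its weighted cost then agrees with that of a marked basis on an interval of positive length, so the two have the same image. □

The reported values $\mu$ also give us the weight set decomposition.

## 4 Bounding the number of undecided elements

The calls on one level of the recursion have disjoint intervals. Throughout this section, let $(a_1,b_1),\dots,(a_h,b_h)$ be disjoint subintervals of $(0,1)$, listed from left to right, and let $U_j:=U_M(a_j,b_j)$. We prove two bounds on $\sum_j|U_j|$.

### 4.1 A worst-case bound

A sequence of orderings is *monotone* if every pair of elements changes its order at most once. The next lemma is Dey's bound for such sequences. Its proof combines the concave chains of [Epp98, Dey98] with the pseudoline method of [TT03]. We include it since we need the statement for arbitrary matroids and monotone sequences.

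**4.1 Lemma.** Every monotone sequence $\pi_0,\dots,\pi_\ell$ satisfies

$$\sum_{t=1}^{\ell}|B(\pi_t)\setminus B(\pi_{t-1})|\le4m\rho^{1/3}.$$

*Proof.* By Observation 2.1(c), it suffices to prove the bound $4mr^{1/3}$. Append the reverse of $\pi_0$ and refine the sequence by bubble sort. This preserves monotonicity and does not decrease the sum. We may thus assume that step $t$, from $\pi_{t-1}$ to $\pi_t$, moves an element $f_t$ past its immediate predecessor $e_t$, and that every pair is transposed exactly once. We write $\prec_t$ for $\prec_{\pi_t}$.

Drawing the position of each element over time gives a simple arrangement of $m$ pseudolines whose crossing points are the steps. Let $K$ be the number of steps that perform an exchange. By Observation 2.1(a), $K$ is the sum we have to bound. If two such steps $s<t$ form a diamond, then

$$e_t\prec_s f_s\prec_s e_s\prec_s f_t\qquad\text{and}\qquad f_s\prec_t f_t\prec_t e_t\prec_t e_s.\tag{5}$$

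We show that there are at most $mr$ of these diamonds.

*Tokens.* Place a token on each element of $B(\pi_0)$. Whenever step $t$ performs an exchange, move the token on $e_t$ to $f_t$. Let $x_0,\dots,x_p$ be the elements that a token $A$ visits, and let $A(t)=x_i$ be its element at time $t$. Two consecutive elements of this list are transposed exactly when $A$ moves between them. Therefore,

$$x_i\prec_t x_{i-1}\prec_t\dots\prec_t x_0\qquad\text{and}\qquad x_i\prec_t x_{i+1}\prec_t\dots\prec_t x_p.\tag{6}$$

We say that $A$ *overtakes* $A'$ in step $u$ if $A$ is on $f_u$ and $A'$ is on $e_u$ before this step. Such a step performs no exchange, and only such steps change the relative order of two tokens.

If $A'$ is overtaken in step $u$, then by (6), the element $f_u$ precedes all elements visited by $A'$ at time $u$, but not at time $u-1$. By monotonicity, the times at which a fixed element precedes all elements of a fixed set form an interval. So the pair $(f_u,A')$ determines $u$, and there are at most $mr$ overtaking steps.

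*Assigning diamonds to overtaking steps.* Let $s<t$ form a diamond, and let $A$ and $A'$ be the tokens moved in steps $s$ and $t$. By (5) and (6),

$$A'(s)\preceq_s e_t\prec_s f_s=A(s)\qquad\text{and}\qquad A(t)\preceq_t f_s\prec_t f_t=A'(t).$$

Hence, $A\neq A'$ and $A$ overtakes $A'$ in a step $u$ with $s<u<t$. We assign the diamond to one such step.

Suppose that two different diamonds $(s,t)$ and $(s',t')$ are assigned to $u$. Then $s,s'<u<t,t'$, the token $A$ moves in steps $s$ and $s'$, and $A'$ moves in steps $t$ and $t'$.

If $s=s'$ and, say, $t<t'$, then (6) gives $f_t\preceq_s e_{t'}$, whereas (5) gives $e_{t'}\prec_s f_s\prec_s f_t$. So we may assume $s<s'$. By (6), $e_{s'}\preceq f_s$ holds from time $s'$ on. Three cases remain, and we use (5) and (6) in each.

- If $t=t'$, then $f_s\prec_t f_t\prec_t e_{s'}$, a contradiction.
- If $t<t'$, then $f_s\prec_s f_t$, next $f_t\preceq_{s'}e_{t'}\prec_{s'}e_{s'}\preceq_{s'}f_s$, and finally $f_s\prec_t f_t$. The pair $f_s,f_t$ violates monotonicity.
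- If $t'<t$, then $e_{s'}\prec_{s'}f_{t'}$, next $f_{t'}\prec_{t'}e_{s'}$, and finally $e_{s'}\preceq_t f_s\prec_t e_t\preceq_t f_{t'}$. The pair $e_{s'},f_{t'}$ violates monotonicity.

Thus, the assignment is injective, and there are at most $mr$ diamonds.

*Sampling.* Keep each pseudoline independently with probability $\gamma:=r^{-1/3}$. An exchange step survives with probability $\gamma^2$, and a diamond with probability $\gamma^4$. Remove one step from every surviving diamond and apply Lemma 2.2. Taking expectations gives
$$\gamma^2K-\gamma^4mr\le3\gamma m,$$
that is, $K\le4mr^{1/3}$. □

**4.2 Theorem.** We have $\sum_{j=1}^h|U_j|\le8m\rho^{1/3}$.

*Proof.* Concatenate the insertion sequences of $(\pi_{a_j}^+,\pi_{b_j}^-)$ for $j=1,\dots,h$. A pair changes its order within the $j$th sequence only if it crosses in $(a_j,b_j)$, and then it does so once. It changes its order between the $j$th sequence and the next only if it crosses in $[b_j,a_{j+1}]$. Since a pair crosses at most once, the concatenation is monotone. The same holds for the concatenation of the selection sequences for $j=h,\dots,1$.

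By Lemma 3.4(a), $\sum_j|U_j|$ is at most the total number of exchanges in these two concatenations. Lemma 4.1 bounds each of the two contributions by $4m\rho^{1/3}$. □

### 4.2 An output-sensitive bound

If $k$ is small, Lemma 3.4(b) gives us more: the undecided elements form few sets of pairwise crossing elements. These sets behave like lines in an incidence problem. We adapt Székely's proof [Szé97] of the Szemerédi–Trotter theorem to them.

**4.3 Theorem.** We have $\sum_{j=1}^h|U_j|\in O(m+(mk)^{2/3})$.

*Proof.* By Lemma 3.4(b), each $U_j$ has a partition into $p_j$ non-empty sets of pairwise inverted elements, where

$$\sum_jp_j\le2\sum_j|B(\pi_{a_j}^+)\setminus B(\pi_{b_j}^-)|\le2k.$$

Choose $a_j<a_j'<b_j'<b_j$ such that no pair crosses in $(a_j,a_j']$ or $[b_j',b_j)$. We represent each element $e$ by a point close to $c(e)$. To obtain it, add a small multiple of $(1,1)^{\mathsf T}$ proportional to the number of $e$, and then apply a much smaller generic perturbation. No three of the resulting points are collinear, and $w_{a_j'}$ and $w_{b_j'}$ order them strictly according to $\pi_{a_j}^+$ and $\pi_{b_j}^-$. We identify the elements with these points.

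Consider the convex cones
$$K_j:=\{z\in\mathbb R^2: w_{a_j'}^{\mathsf T}z>0>w_{b_j'}^{\mathsf T}z\}.$$
For $z\in K_j\cup-K_j$, the affine function $\lambda\mapsto w_\lambda^{\mathsf T}z$ has its only zero in $(a_j',b_j')$. Hence, the sets $K_j\cup-K_j$ are pairwise disjoint.

A *$j$-path* is a polygonal path, possibly a single point, whose edge vectors lie in $K_j$. It does not intersect itself. Each set in the partition of $U_j$, sorted by $\pi_{a_j}^+$, forms a $j$-path.

Among all partitions of $U_j$ into the vertex sets of $p_j$ such paths, choose one of minimum total length. Suppose that edges $(e,f)$ and $(e',f')$ of two of its paths cross in a point $z$. Then $f'-e=(f'-z)+(z-e)\in K_j$, and likewise $f-e'\in K_j$. Swapping the tails of the two paths gives a strictly shorter partition, a contradiction. So the chosen paths for one interval do not cross.

The difference of any two distinct points on a $j$-path lies in $K_j\cup-K_j$. Thus, two paths for different intervals have at most one point in common. All paths together form a drawing of a simple graph with at most $m$ vertices, $\sum_j(|U_j|-p_j)$ edges, and at most $\binom{2k}{2}$ crossings. Lemma 2.3 gives
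$$\sum_j|U_j|\in O(k+m+(mk)^{2/3}).$$
Finally, $k\le m^2$, so $k\le(mk)^{2/3}$. □

## 5 Implementing the algorithm

It remains to carry out one call in time nearly linear in the size of its minor. Evaluating each closure in Definition 3.1 separately would take quadratic time. Instead, we compute the exchanges of the two sequences with the offline technique of [Epp94], which works in any matroid.

**5.1 Lemma.** Let $N$ be a minor with $s\ge2$ elements whose contracted elements are on the stack, and let $\pi,\pi'$ be orderings of its elements. The exchanges of the insertion and selection sequences, and the sets $C_N$ and $D_N$, can be computed with $O(s\log s)$ Greedy operations and $O(s\log s)$ further time.

*Proof.* Let $\omega_0,\dots,\omega_s$ be one of the two sequences. We find the exchanges in steps $i+1,\dots,j$ recursively. The input is a minor $N_0$ that contains $Z:=\{e_{i+1},\dots,e_j\}$. For $i\le l\le j$, the basis $B_N(\omega_l)$ is the union of $B_{N_0}(\omega_l)$ and the elements contracted to obtain $N_0$ from $N$. We start with $(i,j)=(0,s)$ and $N_0=N$.

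Let $R$ be the set of elements of $N_0$ outside $Z$. All of $\omega_i,\dots,\omega_j$ order $R$ in the same way. Using this order on $R$, run the Greedy algorithm once with $Z$ placed before $R$ and once with $Z$ placed after $R$. Let $R_1$ and $R_2$ be the sets of elements of $R$ chosen in these runs. By (1),

$$R_1\subseteq B_{N_0}(\omega_l)\cap R\subseteq R_2\qquad\text{for } i\le l\le j.$$

By Observation 2.1(b), we may contract $R_1$ and delete $R\setminus R_2$. Both runs produce bases, so $|R_2|\le|R_1|+|Z|$, and at most $2|Z|$ elements remain. If $j=i+1$, two further Greedy runs determine the exchange, if there is one. Otherwise, we recurse on the two halves of the range of steps. Afterwards, we remove $R_1$ from the stack.

To avoid repeated sorting, give each element an old and a new key. For the insertion sequence, the old key is $s$ plus the position in $\pi$, and the new key is the position in $\pi'$. For the selection sequence, swap $\pi$ and $\pi'$ in this definition. Then $\omega_l$ sorts by the new keys of $e_1,\dots,e_l$ and the old keys of the other elements. We sort all keys once and pass each recursive call the sublist for its elements.

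The cost of a call is now linear in the size of its input minor. These sizes sum to $O(s)$ on each of the $O(\log s)$ levels.

Finally, one Greedy run per sequence gives its first basis, after which we can replay the exchanges. By (3), $e_i\in D_N$ exactly if $e_i\notin B_N(\sigma_i)$, and $e_i\in C_N$ exactly if $e_i\in B_N(\tau_{i-1})$. □

We can now prove our main result.

**5.2 Theorem.** Let

$$W:=\min\bigl\{\,m\rho^{1/3},\ \ m+(mk)^{2/3},\ \ m\,|Y_{ESN}|\,\bigr\}.$$

Algorithm 3.1 can be implemented deterministically with $O(W\log^2m)$ Greedy operations and $O(W\log^2m)$ further time. In particular, it computes $Y_{ESN}$, the weight set decomposition, and a path of adjacent supported efficient bases through all points of $Y_{ESN}$ in time

$$O\bigl(mr^{1/3}\log^2m\cdot T_{\mathrm{indep}}\bigr).$$

*Proof.* Consider a call whose input minor has $s$ elements. Steps 1 and 4 take $O(s\log m)$ time and Greedy operations by Lemma 5.1. The newly contracted elements are put on the stack in Step 1 and removed when the call returns.

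For Step 2, we count the pairs that cross in $(-\infty,a]$ and in $(a,b)$. Both numbers count the inversions between two orderings, so merge sort finds them. Lemma 2.4 then yields $\mu$. This also takes $O(s\log m)$ time.

By Theorem 3.6, every call except the first receives a minor on $U_M(a,b)$, where $(a,b)$ is the interval of its parent. The intervals on one level are disjoint. Their sets of undecided elements have total size $O(m\rho^{1/3})$ by Theorem 4.2 and $O(m+(mk)^{2/3})$ by Theorem 4.3. By Lemma 3.4(b), only intervals that contain a breakpoint have undecided elements, so the total is also at most $m|Y_{ESN}|$.

Each call has at most two children, and $m\le W$. Hence, the input sizes on every level sum to $O(W)$. There are $O(\log m)$ levels, and the cost of computing $B^0$ is dominated by the rest. □

The algorithm does not need to know which term of $W$ is smallest. The second term shows that it uses a nearly linear number of operations whenever $k\in O(\sqrt m)$. The third shows that it never loses more than a factor of $O(\log^2m)$ against dichotomic search.

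For graphic matroids, the sweep of [BFR26] loses its advantage over dichotomic search because its independence tests are more expensive, as noted there. This does not happen for our algorithm.

**5.3 Corollary.** For the bi-objective minimum spanning tree problem in a connected simple graph with $n$ vertices and $m$ edges, Algorithm 3.1 can be implemented to run in $O(W\log^2n)\subseteq O(mn^{1/3}\log^2n)$ time.

*Proof.* We store each minor as a multigraph without isolated vertices. Contracting and deleting sets of edges then takes linear time.

In place of Lemma 5.1, we maintain the Greedy forest along each sequence with dynamic trees [ST83], which support links, cuts, and path maxima in logarithmic time. Step $i$ lowers the key of $e_i$ from its old to its new value. If $e_i$ is a loop or lies in the forest, the forest stays the same. Otherwise, $e_i$ replaces the edge of largest key on the forest path between its ends, provided that this key exceeds its own.

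A call with $s$ edges thus takes $O(s\log n)$ time, and we sum as in the proof of Theorem 5.2. □

## 6 A lower bound on the number of independence tests

Eppstein's construction [Epp98] shows that writing down $Y_{ESN}$ can take $\Omega(mr^{1/3})$ time. By itself, this does not rule out an algorithm with far fewer independence tests. To do so, we hide one bit in each piece of a family of concave chains. The idea of turning such chains into a matroid is due to [Epp98].

**6.1 Theorem.** Let $m\ge24$ and $0<r<m$. Every algorithm that computes $Y_{ESN}$ for all matroids with $m$ elements and rank $r$, given by an independence oracle, needs $\Omega(m\rho^{1/3})$ tests in the worst case. This also holds for randomised algorithms with success probability at least $1/2$.

*Proof.* Passing to the dual matroid and negating the costs translates $Y_{ESN}$ by $-c(E)$. It therefore suffices to construct, for $r\le m/2$, one cost function and $2^{\Omega(mr^{1/3})}$ matroids with pairwise different sets $Y_{ESN}$. Indeed, some choice of the random bits is then correct for half of these matroids, and $Q$ tests allow at most $2^Q$ different outputs.

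Write $[x]:=\{1,\dots,x\}$, and let
$$n:=\max\{1,\lfloor(r/12)^{1/3}\rfloor\},\qquad G:=\lfloor m/(24n^3)\rfloor\ge1.$$
As elements we take the integer tuples $(g,\alpha,\beta,x)$ with $g\in[G]$, $-2n<\alpha\le n$, $\beta\in[2n^2]$, and $x\in\{0,1\}$. There are $12n^3G\le m/2$ of them. With $\theta:=(G+1)\lambda$ and a large number $H$, we define their costs by the affine functions

$$c_\lambda(g,\alpha,\beta,x):=H(g^2-2g\theta)+4n\alpha(\theta-g)+\beta.$$

Choose bits $x_{p,q,g,j}$ for $p\in[n]$, $q\in[n^2]$, $g\in[G]$, and $j\in[n]$. Consider the transversal matroid of the $n^3$ sets

$$V_{p,q}:=\{(g,\ p-2j,\ q+j^2,\ x_{p,q,g,j}) : g\in[G],\ j\in[n]\}.$$

Fix $g\in[G]$ and $i\in[n]$, and let $\theta=g+i/(4n)$, which corresponds to a weight in $(0,1)$. Since $g$ is the unique integer closest to $\theta$ and $H$ is large, the elements with first entry $g$ are cheaper than all others. Among those in $V_{p,q}$, the cost depends on $j$ only through
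$$(p-2j)i+q+j^2=(j-i)^2+pi+q-i^2.$$
So the unique cheapest element of $V_{p,q}$ is the one with index $(g,i)$. These elements are distinct for different $(p,q)$. Hence, the matroid has rank $n^3$, and they form its unique optimal basis for this weight. This basis determines the bits $x_{p,q,g,i}$ for all $p$ and $q$.

Add $r-n^3$ coloops and enough loops to reach $m$ elements, all with cost zero. Perturb the costs slightly, in the same way for all choices of the bits, so that these optima stay unique and all subsets of the ground set have different cost vectors.

The image of each of these optima lies in $Y_{ESN}$ and is its unique best point for the corresponding weight. Thus, $Y_{ESN}$ determines the optimal bases and all $n^4G\in\Omega(mr^{1/3})$ bits. □

## 7 Conclusion and Future Research

We showed that two dominance rules, applied recursively over the weight set, yield an extremely-supportive algorithm for the bi-objective minimum weight basis problem. Its worst-case number of independence tests is $O(m\rho^{1/3}\log^2m)$, and $\Omega(m\rho^{1/3})$ tests are necessary. The analysis rests on the fact that the elements the rules leave undecided are basis exchanges in two auxiliary arrangements of pseudolines.

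The factor $\log^2m$ between the two bounds remains open. We also do not know whether $m+k$ independence tests suffice up to logarithmic factors, or whether a term such as $(mk)^{2/3}$ is unavoidable. Our lower bound does not apply to graphic matroids, so Corollary 5.3 may not be optimal. Finally, the dominance rules make sense for more than two objectives, but Lemma 3.4 relies on having only two orderings. It would be interesting to find a replacement for it.

## References

[ACNS82] M. Ajtai, V. Chvátal, M. M. Newborn, and E. Szemerédi. Crossing-free subgraphs. *Annals of Discrete Mathematics* 12 (1982), 9–12.

[AEGH98] P. K. Agarwal, D. Eppstein, L. J. Guibas, and M. R. Henzinger. Parametric and kinetic minimum spanning trees. *Proc. FOCS* (1998), 596–605.

[AN79] Y. P. Aneja and K. P. K. Nair. Bicriteria transportation problem. *Management Science* 25 (1979), 73–78.

[BFR26] O. Bachtler, F. Fritz, and S. Ruzika. An adjacency-based algorithm for computing all extreme-supported non-dominated points of a bi-objective combinatorial optimisation problem. arXiv:2601.19615 (2026).

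[BMNT23] J. Blikstad, S. Mukhopadhyay, D. Nanongkai, and T.-W. Tu. Fast algorithms via dynamic-oracle matroids. *Proc. STOC* (2023). arXiv:2302.09796.

[CSSS89] R. Cole, J. S. Salowe, W. L. Steiger, and E. Szemerédi. An optimal-time algorithm for slope selection. *SIAM Journal on Computing* 18 (1989), 792–810.

[CXZ26] Y. Cong, C. Xu, and Y. Zhou. Large-scale trade-off curve computation for incentive allocation with cardinality and matroid constraints. arXiv:2609.20699 (2026).

[Dey98] T. K. Dey. Improved bounds for planar $k$-sets and related problems. *Discrete & Computational Geometry* 19 (1998), 373–382.

[EM90] H. Edelsbrunner and E. P. Mücke. Simulation of simplicity: a technique to cope with degenerate cases in geometric algorithms. *ACM Transactions on Graphics* 9 (1990), 66–104.

[Epp94] D. Eppstein. Offline algorithms for dynamic minimum spanning tree problems. *Journal of Algorithms* 17 (1994), 237–250.

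[Epp98] D. Eppstein. Geometric lower bounds for parametric matroid optimization. *Discrete & Computational Geometry* 20 (1998), 463–476.

[ES76] M. J. Eisner and D. G. Severance. Mathematical techniques for efficient record segmentation in large shared databases. *Journal of the ACM* 23 (1976), 619–635.

[FSE96] D. Fernández-Baca, G. Slutzki, and D. Eppstein. Using sparsification for parametric minimum spanning tree problems. *Nordic Journal of Computing* 3 (1996), 352–366.

[Oxl11] J. Oxley. *Matroid Theory*. 2nd edition. Oxford University Press, 2011.

[ShS03] M. Sharir and S. Smorodinsky. Extremal configurations and levels in pseudoline arrangements. *Proc. WADS* (2003).

[SoS08] F. Sourd and O. Spanjaard. A multiobjective branch-and-bound framework: application to the biobjective spanning tree problem. *INFORMS Journal on Computing* 20 (2008), 472–484.

[ST83] D. D. Sleator and R. E. Tarjan. A data structure for dynamic trees. *Journal of Computer and System Sciences* 26 (1983), 362–391.

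[Szé97] L. A. Székely. Crossing numbers and hard Erdős problems in discrete geometry. *Combinatorics, Probability and Computing* 6 (1997), 353–358.

[TT03] H. Tamaki and T. Tokuyama. A characterization of planar graphs by pseudo-line arrangements. *Algorithmica* 35 (2003), 269–285.
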